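# Koopman Predictors of Subpolynomial Dimension for Probabilistic Error Bounds on Integrable Systems with Stochastic Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based predictive control under Markov measurement dropouts relies on a radius that contains the prediction error with probability $1-\delta$. Liu et al. obtain this radius from a second moment. This paper studies what that step costs in latent dimension as the mean outage length $T$ grows, for noise-free autonomous plants. For oscillators whose frequency has a bounded density over the initial states, every linear time-invariant predictor with small mean error has dimension $\Omega(T)$. The radius itself is much cheaper. For every integrable plant with uniformly Lipschitz invariant tori, and any fixed radius and risk, a Schur stable predictor with a state-inclusive Lipschitz encoder is constructed in dimension $\exp(O(\sqrt{\log T\log\log T}))$. The same bound holds for polynomial phases of fixed degree. For integrable plants with such a frequency spread, including the undamped pendulum, a fixed small radius is attainable in dimension $T^{o(1)}$ if and only if $\delta=T^{-o(1)}$. The guarantees concern the prediction error and are marginal in time.

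## 1 Introduction

Koopman lifting replaces a nonlinear plant by a linear latent model, which makes model predictive control (MPC) a convex problem [2]. The model matters most when measurements drop out, because the controller must then run on predictions alone. Liu, Wu, Zhang, Du and Han [1] treat dropouts generated by a two-mode Markov chain and reset the latent state whenever a measurement arrives. They bound the second moment of the prediction error and convert it, by Markov's inequality, into a radius that caps the constraint tightening. A natural question is how large the latent model must be for this radius to be small.

The known evidence is discouraging. The pendulum has continuous Koopman spectrum, which led Lusch, Kutz and Brunton [3] to let the eigenvalues depend on the state. Hauser and Hölz [4] proved that, under positive approximation entropy, accurate $L^2$ prediction needs a dimension linear in the horizon. However, the guarantee sought in [1] is only a marginal probability bound, and an $L^2$ obstruction need not apply to it.

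Approximation outside a small exceptional set is known to behave differently, as in the work of Kozma and Olevskii on sparse spectra [5]. The parity of $m$ bits is matched on most inputs by a polynomial of degree $O(\sqrt m)$ [6]. Alman and Williams [7] used such polynomials to lower the rank of the $2^m\times2^m$ Walsh–Hadamard matrix to $m^{O(\sqrt m)}$ by changing a small fraction of its entries. Dvir and Liu [8] proved non-rigidity of Fourier matrices.

The closest result is due to Malykhin [9]. The first $L$ trigonometric functions can be approximated in measure, to accuracy $2\exp(-c\log^{0.2}L)$, from some space of dimension $\exp(O(\log^{0.9}L))$. For spaces spanned by harmonics, he shows that $o(L)$ harmonics suffice in $L^q$, $q<1$. Sinai [10] and Malykhin [11] recently showed that general spaces of sublinear dimension suffice even in $L^1$. A general space does not give a Koopman model, because the outputs of a time-invariant model form a shift-invariant space.

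This paper proves a subpolynomial bound for time-invariant models, together with converses. Its contributions are the following.

- For oscillators with a spread of frequencies (Assumption 2), a small mean error $\varepsilon$ requires dimension $\Theta(T\log(1/\varepsilon))$. This limits every radius obtained from a moment of order at least one.
- For plants with linear or polynomial phases (Assumption 1), any fixed radius and risk are attained in dimension $\exp(O(\sqrt{\log T\log\log T}))$. The underlying lemma improves the bound of [9] for general spaces while using only harmonics.
- Under both assumptions, with linear phases and a fixed small radius, subpolynomial dimension is possible exactly when $1/\delta$ is subpolynomial in $T$.

*Notation:* $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its Haar probability measure. Norms are Euclidean, and $x^{(1)}$ is the first coordinate of $x$. The letters $c$ and $K$ denote positive constants that may change between occurrences. They may depend on the plant and on the transition probability $p_{01}$, but not on $T$, the accuracy, the risk or the predictor.

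## 2 Problem Formulation

### 2.1 Koopman Predictors with Measurement-Triggered Resets

Consider $x_{k+1}=F(x_k)$, where $F$ is a continuous self-map of a compact set $\mathcal X\subset\mathbb R^n$. Put $b=\max_{\mathcal X}\|x\|$. Inputs and noise are discussed in Remark 3.

A *predictor of dimension $N$* consists of a Borel encoder $\Phi:\mathcal X\to\mathbb R^N$ and matrices $A\in\mathbb R^{N\times N}$ and $C\in\mathbb R^{n\times N}$. Its error $l$ steps after a reset at the state $x$ is
$$
\mathcal E(x,l)=F^l(x)-CA^l\Phi(x).
$$
The predictor is *admissible* if $\Phi(x)=[x^T,\psi(x)^T]^T$ with $\psi$ being 1-Lipschitz, $C=[I,0]$, and $A$ is Schur stable. These are the structural properties used in the error analysis of [1]. The construction below is admissible, and the lower bounds hold for all predictors.

### 2.2 Intermittent Measurements and Error Radii

Measurements are available in mode 0 of a Markov chain and missing in mode 1. The chain is independent of the plant. Fix $p_{01}>0$, write $p=p_{11}$, and let $T=1/(1-p)\ge16$. In steady state, the time $\ell$ since the last reset has the law
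$$
\Pr(\ell=0)=1-\pi_1,\qquad \Pr(\ell=l)=\pi_1(1-p)p^{l-1}\quad(l\ge1), \tag{1}
$$
where $\pi_1=p_{01}/(p_{01}+1-p)\ge p_{01}/2$. Note that $e^{-2/T}\le p\le e^{-1/T}$.

If the state has an invariant law $\mu$, the steady-state error is $\mathcal E=\mathcal E(x,\ell)$ with $x\sim\mu$ independent of $\ell$. For a risk $\delta\in(0,1)$, define the *true radius* and the *moment radii*
$$
R^*=\min\{R\ge0:\Pr(\|\mathcal E\|>R)\le\delta\},\qquad R_q=\big(\mathbb E\|\mathcal E\|^q/\delta\big)^{1/q}.
$$
Markov's inequality gives $R^*\le R_q$. The radius of [1] uses a uniform-in-time upper bound on the second moment, so it is at least $R_2$.

### 2.3 Classes of Plants

**Assumption 1.** There are integers $r,d\ge1$ and a constant $H$ such that every trajectory has the form
$$
F^l(x)=g_x(P_x(l)),\qquad l\ge0,
$$
where $g_x:\mathbb T^r\to\mathbb R^n$ is $H$-Lipschitz and $P_x$ is a vector of $r$ real polynomials of degree at most $d$.

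The case $d=1$ is called *integrable*. It covers compact families of regular invariant tori of a sampled integrable Hamiltonian system.

**Assumption 2.** There are an invariant probability measure $\mu$ and Borel maps $\omega:\mathcal X\to\mathbb T$ and $\chi:\mathcal X\to\{z\in\mathbb C:|z|=1\}$ such that
$$
\omega\circ F=\omega,\qquad \chi\circ F=e^{i\omega}\chi,\qquad a:=\mathbb E_\mu\big[x^{(1)}\overline{\chi(x)}\big]>0.
$$
The law of $\omega$ under $\mu$ has density at most $M$.

Thus the state contains an oscillation whose frequency is conserved along trajectories and varies between them.

## 3 Main Results

### 3.1 Linear Dimension Is Necessary for Moment-Based Radii

**Theorem 1.** Under Assumption 2, every predictor of dimension $N$ satisfies
$$
\mathbb E\|\mathcal E\|\ \ge\ \frac{\pi_1a}{2}\exp\Big(-\frac{2bM}{a}\,\frac NT\Big). \tag{2}
$$
Hence, for every $q\ge1$, the radius $R_q$ is at least $\delta^{-1/q}$ times the right side.

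The proof annihilates the model with a Blaschke product, a device familiar from widths of analytic functions [12].

*Proof.* For $j\ge0$, let $X_j$ and $v_j$ be the first coordinates of $F^{j+1}(x)$ and $CA^{j+1}\Phi(x)$. By (1),
$$
\mathbb E\|\mathcal E\|\ge\pi_1(1-p)\,\mathbb E\sum_{j\ge0}p^j|X_j-v_j|. \tag{3}
$$
The right side may be assumed finite, so $p^jv_j\to0$ almost surely.

Split $A\Phi(x)$ along the spectral subspaces of $pA$ for eigenvalues of modulus less than one and at least one. The second part contributes to $p^jv_j$ a sequence that tends to zero. This contribution vanishes identically. Otherwise the finite-dimensional span of its shifts would contain a nonzero geometric sequence with ratio of modulus at least one, and such a sequence does not tend to zero.

Let $\mathcal B(z)=\prod_\lambda(z-\lambda)/(1-\bar\lambda z)$, where $\lambda$ runs over the eigenvalues of $pA$ in the open unit disc, with multiplicity. Put $w=pe^{i\omega(x)}$ and
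$$
G(z)=\frac{(1-p^2)\mathcal B(z)}{(1-\bar wz)^2}=\sum_{j\ge0}G_jz^j.
$$
On the unit circle $|G|$ is a Poisson kernel, so $|G_j|\le1$. By the Cayley–Hamilton theorem, $G$ annihilates the restriction of $pA$ to the first spectral subspace. Therefore $\sum_jG_jp^jv_j=0$, and
$$
\sum_jp^j|X_j-v_j|\ge\Big|\sum_jG_jp^jX_j\overline{\chi(x)}\Big|. \tag{4}
$$

Let $\alpha(\omega)=\mathbb E[x^{(1)}\bar\chi\mid\omega]$, so that $|\alpha|\le b$ and $\mathbb E|\alpha|\ge a$. Invariance of $\mu$ and $\omega$ gives $\mathbb E[X_j\bar\chi\mid\omega]=e^{i(j+1)\omega}\alpha(\omega)$. The $G_j$ depend on $x$ only through $\omega$. Conditioning (4) on $\omega$ and using (3) yields
$$
\mathbb E\|\mathcal E\|\ge\pi_1(1-p)\,\mathbb E|\alpha\,G(w)|\ge\frac{\pi_1}{2}\,\mathbb E\big|\alpha(\omega)\,\mathcal B(pe^{i\omega})\big|.
$$

By Jensen's formula, each factor of $\mathcal B$ contributes $\log\max(p,|\lambda|)\ge\log p$ to the Haar mean of $\log|\mathcal B(pe^{i\omega})|$. This function is nonpositive, and the law of $\omega$ reweighted by $|\alpha|/\mathbb E|\alpha|$ has density at most $bM/a$. Its mean under the reweighted law is thus at least $(bM/a)N\log p$. Jensen's inequality gives $\mathbb E|\alpha\mathcal B|\ge a\,p^{bMN/a}$, which proves (2). ∎

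**Remark 1.** The order in Theorem 1 is sharp. A shift register storing $x,F(x),\dots,F^L(x)$ has dimension $n(L+1)$ and satisfies $\mathbb E\|\mathcal E\|^q\le b^qe^{-L/T}$. For small $\varepsilon$, the least dimension giving mean or root-mean-square error $\varepsilon$ is therefore $\Theta(T\log(1/\varepsilon))$. The proof uses time invariance, which the sublinear $L^1$ approximations of [10, 11] do not require.

### 3.2 Approximation of All Phases by a Fixed Set of Harmonics

The first lemma replaces a product of $m$ phases by a sum of terms that each involve few of them. It is an analogue, for the circle, of the approximations of parity in [6, 7]. The bound on the exponents will control the number of harmonics.

**Lemma 1.** There is an absolute constant $K_0\ge1$ with the following property. Let $m\ge1$, $0<s\le1/2$, $D=\lceil K_0sm\rceil$ and $J=\lceil s^{-2}\rceil$. Let $Z_1,\dots,Z_m$ be random complex numbers of modulus one, with any joint law. Then some Laurent polynomial $v$ satisfies
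$$
\Pr\big(|v(Z)-Z_1\cdots Z_m|>e^{-sm}\big)\le5e^{-s^2m}, \tag{5}
$$
and each monomial of $v$ involves at most $D$ variables, with exponents in $[-J,J]$.

*Proof.* First let $Z_j=e^{i\vartheta_j}$ with the $\vartheta_j$ independent and uniform on $(-\pi,\pi]$. For $t\in\mathbb C$, put
$$
h(t,z)=\sum_{|k|\le J}\frac{\sin\pi(t-k)}{\pi(t-k)}\,z^k.
$$
This function is entire in $t$, with $h(0,z)=1$ and $h(1,z)=z$. Moreover, $h(t,e^{i\vartheta})$ is a Fourier partial sum of $\vartheta\mapsto e^{it\vartheta}$.

Let $|t|=3$. Since $J\ge4$, the omitted Fourier coefficients are $O(1/|k|)$, uniformly in $t$. Parseval's identity gives
$$
\mathbb E|h(t,e^{i\vartheta})-e^{it\vartheta}|\le KJ^{-1/2}\le Ks.
$$
The modulus $|e^{it\vartheta}|=e^{-\vartheta\operatorname{Im}t}$ is at least $e^{-3\pi}$. Concavity of $y\mapsto y^s$ therefore gives
$$
|h(t,e^{i\vartheta})|^s\le e^{-s\vartheta\operatorname{Im}t}+se^{3\pi}|h(t,e^{i\vartheta})-e^{it\vartheta}|.
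$$
By symmetry of $\vartheta$, the first term has mean at most $\cosh(3\pi s)$. Hence, for an absolute constant $K_1$,
$$
\mathbb E|h(t,Z_j)|^s\le e^{K_1s^2}\qquad(|t|=3). \tag{6}
$$

Expand $f(t)=\prod_jh(t,Z_j)=\sum_{k\ge0}f_k(Z)t^k$ and set $v_0=\sum_{k\le D}f_k$. Because $h(0,z)=1$, every monomial of $f_k$ involves at most $k$ variables. So $v_0$ has the required form. Also $f(1)=Z_1\cdots Z_m$, and Cauchy's estimate gives
$$
|f(1)-v_0(Z)|\le2^{-D}\max_{|t|=2}|f(t)|.
$$
The function $|f|^s$ is subharmonic. By the Poisson inequality, its maximum on $|t|=2$ is at most 5 times its mean on $|t|=3$. Independence and (6) now give
$$
\mathbb E|f(1)-v_0(Z)|^s\le5\cdot2^{-sD}e^{K_1s^2m}\le5e^{-2s^2m}
$$
for $K_0=(K_1+2)/\log2$. Markov's inequality proves (5) for $v_0$.

For a general $Z$, take $\xi_1,\dots,\xi_m$ uniform on the unit circle, independent of each other and of $Z$. The products $\xi_jZ_j$ are independent and uniform. By Fubini's theorem, for some fixed value of $\xi$, the polynomial $v(z)=v_0(\xi_1z_1,\dots,\xi_mz_m)/(\xi_1\cdots\xi_m)$ satisfies (5). ∎

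For $L\ge16$ and $1/L\le\eta\le1/2$, define
$$
\Gamma_d(L,\eta)=
\begin{cases}
\sqrt{\log L\,\log(1/\eta)\,\log\dfrac{e\log L}{\log(1/\eta)}}, & d=1,\\[3mm]
\sqrt{\log L\,\log(1/\eta)\,\log\log L}, & d\ge2.
\end{cases}
$$

**Lemma 2.** Let $d\ge1$ and $L\ge16$ be integers, and let $1/L\le\eta\le1/2$. There is a set $\Lambda\subset\mathbb T$ with $|\Lambda|\le\exp(K\Gamma_d(L,\eta))$, where $K$ depends only on $d$, such that the following holds. For every real polynomial $P$ of degree at most $d$ and every nonnegative integer random variable $\ell$, some $v(l)=\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda l}$ satisfies
$$
\Pr\big(\ell\le L,\ |v(\ell)-e^{iP(\ell)}|>\eta\big)\le\eta.
$$

*Proof.* A constant phase can be absorbed into the coefficients, so let $P(0)=0$. Put $u=\log L$ and $y=\log(5/\eta)$, so that $2<y\le4\log(1/\eta)$. The $L+1$ discrete Fourier frequencies represent every sequence on $\{0,\dots,L\}$. This settles any range of parameters in which $\Gamma_d\ge cu$.

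In the remaining ranges, $e^{iP(l)}$ is approximated within $\eta/2$, for all $l\le L$, by a product $Z_1(l)\cdots Z_m(l)$. Lemma 1 is then applied to $Z(\ell)$ with $s=\sqrt{y/m}$. If $s\le1/2$, then $sm=y/s\ge2y$, and
$$
e^{-sm}\le\eta/2,\qquad 5e^{-s^2m}=\eta,\qquad D\le(K_0+1)sm=(K_0+1)\sqrt{ym}.
$$
It remains to choose the factors and count the frequencies.

**1) Linear phases.** Put $\gamma=y/u$, and let $\gamma_0$ be a small absolute constant. If $\gamma\ge\gamma_0$, then $\Gamma_1\ge cu$. Otherwise set
$$
Q=\lceil1/\gamma\rceil,\qquad m=\lceil3u/\log Q\rceil.
$$
Then $Q\le2/\gamma\le u$ and $m\le4u/\log Q$, so $\frac14\gamma\log Q\le s^2\le\frac13\gamma\log Q$. For $\gamma_0$ small enough, this gives
$$
s\le1/2,\qquad D\le m,\qquad J\le Q,\qquad m/D\le1/s\le Q.
$$

Reduce the slope of $P$ modulo $2\pi$ and round it to $2\pi\sum_{j=1}^m\nu_jQ^{-j}$, with digits $0\le\nu_j<Q$. Since $Q^m\ge L^3$, the phase error for $l\le L$ is at most $2\pi L^{-2}\le\eta/2$. Take $Z_j(l)=\exp(2\pi i\nu_jl/Q^j)$.

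Each monomial in Lemma 1 is now a harmonic of frequency $2\pi\sum_jk_jQ^{-j}$, where the integers $k_j$ satisfy $|k_j|\le Q^2$ and at most $D$ of them are nonzero. Let $\Lambda$ be the set of all such frequencies. It does not depend on $P$ or $\ell$, and
$$
|\Lambda|\le\binom mD(2Q^2+1)^D\le(3eQ^3)^D.
$$
Thus $\log|\Lambda|\le K\sqrt{yu\log Q}\le K\Gamma_1$.

**2) Polynomial phases.** Let $q_1,\dots,q_m$ be the first $m$ primes, with $m$ minimal such that $Q=q_1\cdots q_m\ge L^{d+2}$. Chebyshev's estimates give $cu/\log u\le m\le Ku/\log u$ and $q_m\le Ku$. If $s>1/2$, then $\Gamma_d\ge cu$, so assume $s\le1/2$.

Round each coefficient of $P$ to the nearest multiple of $2\pi/Q$. The phase error for $l\le L$ is at most $2\pi L^d/Q\le\eta/2$. By the Chinese remainder theorem, the rounded polynomial equals $2\pi\sum_jP_j(l)/q_j$ modulo $2\pi$ at all integers $l$, for some integer polynomials $P_j$. Take $Z_j(l)=\exp(2\pi iP_j(l)/q_j)$, which has period $q_j$.

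A monomial in at most $D$ of these factors has a period at most $q_m^D$. It is therefore spanned by the harmonics with frequencies in
$$
\Lambda=\{2\pi k/k':0\le k<k'\le q_m^D\}.
$$
Finally, $\log|\Lambda|\le2D\log q_m\le K\sqrt{yu\log u}\le K\Gamma_d$. ∎

**Remark 2.** Part 1 also applies to the functions $e^{ik\vartheta}$, $|k|\le L$, on the circle: expand $|k|$ in base $Q$, with no rounding. At the accuracy of [9] quoted in the introduction, it uses $\exp(O(\log^{0.6}L\,\sqrt{\log\log L}))$ harmonics in place of $\exp(O(\log^{0.9}L))$ general functions.

### 3.3 Admissible Predictors of Subpolynomial Dimension

**Theorem 2.** Let Assumption 1 hold, and let $1/T\le\eta\le1/2$. There is an admissible predictor, with a piecewise affine encoder and dimension
$$
N\le\exp\big(K\Gamma_d(T,\eta)\big),
$$
such that, for $\ell$ distributed as in (1),
$$
\Pr\big(\|\mathcal E(x,\ell)\|>\eta\big)\le\eta\qquad\text{for every }x\in\mathcal X. \tag{7}
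$$
The constant $K$ depends only on $n,r,d,H$ and $b$. For fixed $\eta$, the dimension is $\exp(O(\sqrt{\log T\log\log T}))$.

*Proof.* **1) Common latent dynamics.** The maps $g_x$ are uniformly bounded and uniformly Lipschitz. Convolution with a product of Fejér kernels of order $O(\eta^{-2})$ approximates each of them uniformly within $\eta/4$ by a sum $\sum_ka_{x,k}e^{ik\cdot\vartheta}$. This sum has at most $K\eta^{-2r}$ terms, and $\|a_{x,k}\|\le K$.

Since $\eta\le1/2$, there is a constant $\kappa\ge2$ such that $\eta'=\eta^\kappa$ satisfies
$$
\eta'\sum_k\big(1+\|a_{x,k}\|\big)\le\frac{\eta}{4(n+1)}\qquad\text{for all }x.
$$
Put $L=\lceil T^\kappa\rceil$. Then $\eta'\ge1/L$, $\Gamma_d(L,\eta')\le K\Gamma_d(T,\eta)$, and $\Pr(\ell>L)\le e^{-T}\le\eta/2$.

Apply Lemma 2, with accuracy $\eta'$, to each polynomial $k\cdot P_x$. Sum the approximants with coefficients $a_{x,k}$ and take real parts. The result has the form $C_0U^l\zeta_x$ with $\zeta_x\in\mathbb R^{2n|\Lambda|}$. Here $U$ is block diagonal, with $n$ planar rotations through each angle in $\Lambda$, and neither $U$ nor $C_0$ depends on $x$. By a union bound,
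$$
\|F^l(x)-C_0U^l\zeta_x\|\le\eta/2 \tag{8}
$$
for all $l\le L$ outside a set of probability at most $\eta/(4(n+1))$.

**2) A Lipschitz encoder.** The maps $F^l$, $l\le L$, are uniformly continuous. Take a regular triangulation of $\mathbb R^n$, with hat functions $w_j$, so fine that any two points of $\mathcal X$ in the support of one $w_j$ have trajectories within $\eta/4$ up to time $L$. For each of the finitely many supports that meet $\mathcal X$, choose a point $x_j$ in the intersection. Define
$$
\zeta(x)=\sum_jw_j(x)\zeta_{x_j}.
$$
This map is piecewise affine and Lipschitz. At each $x\in\mathcal X$ it is a convex combination of at most $n+1$ terms. Applying (8) to these terms gives
$$
\|F^l(x)-C_0U^l\zeta(x)\|\le3\eta/4 \tag{9}
$$
for all $l\le L$ outside a set of probability at most $\eta/4$.

**3) Admissibility.** Choose $\beta\in(0,1)$ with $b(1-\beta^L)\le\eta/4$, and choose $\sigma>0$ such that $\sigma\zeta$ is 1-Lipschitz. Set
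$$
\Phi(x)=\begin{bmatrix}x\\ \sigma\zeta(x)\end{bmatrix},\qquad
A=\begin{bmatrix}0&\sigma^{-1}\beta C_0U\\0&\beta U\end{bmatrix},\qquad C=[I,0].
$$
The spectral radius of $A$ is $\beta$, and $N=n+2n|\Lambda|$. Moreover, $\mathcal E(x,0)=0$, and $CA^l\Phi(x)=\beta^lC_0U^l\zeta(x)$ for $l\ge1$. Whenever $l\le L$ and (9) holds, the error is at most $b(1-\beta^L)+3\eta/4\le\eta$. The remaining values of $\ell$ have probability at most $\eta/4+\eta/2$. ∎

**Remark 3 (Inputs, noise and the prediction horizon).** A bound that is uniform over control inputs, as in [1], covers the zero input. The lower bounds of this paper thus apply to it whenever the unforced plant satisfies Assumption 2. Theorem 2 extends directly in three ways.

1. If $F$ describes a target and the camera has known stable linear dynamics, the camera state and its inputs can be appended without further error.
2. Suppose that noisy measurements $y_k\in\mathcal X$ have a common law and are independent of the channel. Integrating (7) shows that, in steady state, the prediction lies within $\eta$ of the exact nonlinear prediction $F^\ell(y_{k-\ell})$ with probability at least $1-\eta$.
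3. For $j\le T$, (1) gives $\Pr(\ell+j=l)\le(e^2/p_{01})\Pr(\ell=l)$. The radius $\eta$ therefore holds jointly over an MPC horizon $N_p\le T$, with risk at most $e^2(N_p+1)\eta/p_{01}$.

**Remark 4.** Theorems 1 and 2 are compatible because the predictor makes rare, large errors. Projecting its output onto the ball of radius $b$ reduces the mean-square error to at most $\eta^2+4b^2\eta$. A single saturation outside the linear model thus removes the obstruction of Theorem 1.

### 3.4 The Sharp Threshold in the Risk Level

The next theorem limits the true radius. Its first bound adapts the untouched-submatrix argument of matrix rigidity. Its second uses Rudin's inequality [13], in the spirit of the rigidity results for lacunary systems in [9, 11].

**Theorem 3.** Under Assumption 2, there are $c,\delta_0,T_0>0$ such that, for $T\ge T_0$ and $\delta\le\delta_0$, every predictor with $R^*\le a/2$ satisfies
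$$
N\ge c\max\{\min(T,1/\delta),\ \log T\}.
$$

*Proof.* Let $\delta_l=\mu\{x:\|\mathcal E(x,l)\|>a/2\}$. By (1), $\Pr(\ell=l)\ge c/T$ for $1\le l\le2T$. Hence $\sum_{1\le l\le2T}\delta_l\le KT\delta$.

Let $I_0\subset[0,T]$ be any set of $W$ integers. Averaging over the shifts $1,\dots,\lfloor T\rfloor$ gives a translate $I$ of $I_0$ for which the random set $\mathcal N=\{l\in I:\|\mathcal E(x,l)\|>a/2\}$ satisfies
$$
\mathbb E|\mathcal N|\le K_2\delta W, \tag{10}
$$
where $K_2$ depends only on $p_{01}$.

Define $X,Y\in\mathbb C^I$ by $X_l=(F^lx)^{(1)}$ and $Y_l=\chi(F^lx)=e^{il\omega}\chi(x)$. Then $\|Y\|=\sqrt W$ and $\mathbb E\langle X,Y\rangle=aW$. The sequences $(CA^lz)^{(1)}$, $z\in\mathbb C^N$, form a subspace of $\mathbb C^I$ of dimension at most $N$. For $S\subset I$, set the coordinates in $S$ of these sequences to zero, and let $\Pi_S$ be the orthogonal projection onto the resulting subspace.

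The vector $X$, with its coordinates in $\mathcal N$ set to zero, lies within $(a/2)\sqrt W$ of the range of $\Pi_{\mathcal N}$. Therefore
$$
|\langle X,Y\rangle|\le b|\mathcal N|+aW/2+b\sqrt W\,\|\Pi_{\mathcal N}Y\|.
$$
Put $\tau=a/(8b)$ and require $K_2\delta_0\le\tau$. Taking expectations gives
$$
\mathbb E\|\Pi_{\mathcal N}Y\|\ge2\tau\sqrt W. \tag{11}
$$

**1) Consecutive times.** Let $I_0$ consist of $W=\lfloor\min(T,\tau/(K_2\delta))\rfloor\ge1$ consecutive integers. By (10), $\Pr(\mathcal N\ne\emptyset)\le\tau$, so (11) gives $\mathbb E\|\Pi_\emptyset Y\|\ge\tau\sqrt W$. For every unit vector $v$, the density bound and Parseval's identity give $\mathbb E|\langle Y,v\rangle|^2\le M$. Summing over an orthonormal basis of the range yields $MN\ge\tau^2W$, which is the first bound.

**2) Lacunary times.** Let $I_0=\{1,2,4,\dots,2^{W-1}\}$ with $W=\lfloor\log_2T\rfloor$. Up to a scalar of modulus one, $Y$ equals $Y^0=(e^{il\omega})_{l\in I_0}$.

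No nontrivial combination of the elements of $I_0$ with coefficients in $\{-1,0,1\}$ vanishes. Apply $e^{ty}\le\cosh t+y\sinh t$, valid for $|y|\le1$, to each coordinate and integrate the product over $\omega$. This gives
$$
\mathbb E\exp(\operatorname{Re}\langle Y^0,v\rangle)\le M\prod_l\cosh|v_l|\le Me^{\|v\|^2/2}
$$
for every $v$. The unit sphere of the range of $\Pi_S$ has a $1/2$-net with at most $25^N$ points. Chernoff's bound therefore gives, for each fixed $S$,
$$
\Pr\big(\|\Pi_SY\|>\tau\sqrt W\big)\le M\,25^Ne^{-\tau^2W/8}.
$$

By the entropy bound for binomial sums, there is $\rho>0$, depending only on $\tau$, such that $I$ has at most $e^{\tau^2W/16}$ subsets of size at most $\rho W$. Decrease $\delta_0$ so that (10) gives $\Pr(|\mathcal N|>\rho W)\le\tau/2$. By (11), $\Pr(\|\Pi_{\mathcal N}Y\|>\tau\sqrt W)\ge\tau$. A union bound now gives
$$
\tau/2\le M\,25^Ne^{-\tau^2W/16}.
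$$
Hence $N\ge c\log T$ for large $T$. ∎

**Corollary 1.** Let Assumption 1 hold with $d=1$, and let Assumption 2 hold.

1. Fix $0<\varepsilon\le a/2$, and let $\delta=\delta(T)\in(0,1/2]$. Predictors of dimension $T^{o(1)}$ with $R^*\le\varepsilon$ exist if and only if $\log(1/\delta)=o(\log T)$. When they exist, they can be chosen admissible.
2. Fix $\delta\in(0,1)$ and $\rho\in(0,1]$. There is $\gamma>0$ such that, for all large $T$, some admissible predictor of dimension at most $T^\rho$ has $R^*\le T^{-\gamma}$. In contrast, every predictor of dimension at most $T$ has $R_q\ge c\,\delta^{-1/q}$ for all $q\ge1$.

*Proof.* For $\eta=T^{-\gamma}\in[1/T,1/2]$, Theorem 2 gives
$$
N\le T^{K\sqrt{\gamma\log(e/\gamma)}}, \tag{12}
$$
and the exponent tends to zero with $\gamma$. Taking $\eta=\min(\varepsilon,\delta)$ proves sufficiency in part 1. If the condition fails, then $\delta\le T^{-\gamma}$ along a subsequence, for some $\gamma\in(0,1]$. Theorem 3 gives $N\ge cT^\gamma$ on that subsequence. Part 2 follows from (12) and Theorem 1. ∎

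## 4 Analytical Validation

Consider the pendulum $\ddot\varphi=-\sin\varphi$ with state $x=(\varphi,\dot\varphi)$, sampled with any period $\Delta>0$. Let $\mathcal X$ be a band $0<E_1\le E\le E_2<2$, with $E_1<E_2$ and $|\varphi|<\pi$, of the energy $E=\dot\varphi^2/2+1-\cos\varphi$. Let $\mu$ be normalized area.

Smooth action–angle coordinates on this band give Assumption 1 with $r=d=1$. The period is
$$
4\int_0^{\pi/2}\big(1-\tfrac E2\sin^2t\big)^{-1/2}dt,
$$
which has a positive derivative in $E$. The angular frequency $\Omega(E)$ therefore has a nonvanishing derivative, and $\omega=\Delta\,\Omega(E)$ modulo $2\pi$ has bounded density.

Measure the angle variable $\vartheta$ from the right turning point, and put $\chi=e^{i\vartheta}$. The coordinate $\varphi$ is even in $\vartheta$ and has the sign of $\cos\vartheta$. Hence $a=\mathbb E[\varphi\cos\vartheta]>0$, and Assumption 2 holds. For a fixed small $\varepsilon$ and large $T$, the results read as follows.

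| Requirement | Necessary dimension | Sufficient dimension |
|---|---|---|
| $R_2\le\varepsilon$, fixed small risk | $\Omega(T)$ | $O(T)$ |
| $R^*\le\varepsilon$, fixed small risk | $\Omega(\log T)$ | $\exp(O(\sqrt{\log T\log\log T}))$ |
| $R^*\le\varepsilon$, risk $T^{-\gamma}$, $0<\gamma\le1$ | $\Omega(T^\gamma)$ | $T^{O(\sqrt{\gamma\log(e/\gamma)})}$ |

For an example with $d=2$, consider a uniformly accelerating rotor, $\varphi_{k+1}=\varphi_k+\nu_k$ and $\nu_{k+1}=\nu_k+\alpha$, with state $(e^{i\varphi},e^{i\nu})\in\mathbb R^4$. Its phases are polynomials in $k$ of degree at most two. If $\alpha/2\pi$ is irrational, the sequence $e^{i\varphi_k}$ has zero autocorrelation at every nonzero lag along each trajectory. Theorem 2 still applies, although this signal has the spectrum of white noise.

## 5 Conclusion

For integrable oscillators with a spread of frequencies, no refinement of the second-moment estimate in [1] can certify a small radius in dimension $o(T)$. The marginal probability guarantee itself is attainable in dimension $T^{o(1)}$, exactly when the risk is $T^{-o(1)}$.

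At fixed risk, a gap remains between the lower bound $\Omega(\log T)$ and the construction. The construction is asymptotic and has large constants. Its matrix $A$ is non-normal and has spectral radius close to one, both of which the training penalties of [1] discourage. Learning such predictors from data, and analyzing the MPC loop that uses them, are not addressed here.

## References

1. G. Liu, T. Wu, L. Zhang, W. Du, M. Han. Koopman-based robust model predictive control for nonlinear systems with stochastic intermittent measurements. arXiv:2609.02079, 2026.
2. M. Korda, I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica* 93:149–160, 2018.
3. B. Lusch, J. N. Kutz, S. L. Brunton. Deep learning for universal linear embeddings of nonlinear dynamics. *Nature Communications* 9:4950, 2018.
4. T. Hauser, J. Hölz. Entropy based lower dimension bounds for finite-time prediction of Dynamic Mode Decomposition algorithms. arXiv:2504.20269, 2025.
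5. G. Kozma, A. Olevskii. Menshov representation spectra. *Journal d'Analyse Mathématique* 84:361–393, 2001.
6. J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica* 14:135–148, 1994.
7. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. *Proceedings of STOC*, 2017. arXiv:1611.05558.
8. Z. Dvir, A. Liu. Fourier and circulant matrices are not rigid. arXiv:1902.07334, 2019.
9. Yu. Malykhin. Widths and rigidity. arXiv:2205.03453, 2022.
10. A. Sinai. Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170, 2026.
11. Yu. Malykhin. Low-dimensional approximation of uniformly bounded orthonormal systems. arXiv:2609.37790, 2026.
12. S. D. Fisher, C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Mathematical Journal* 47:789–801, 1980.
13. W. Rudin. Trigonometric series with gaps. *Journal of Mathematics and Mechanics* 9:203–227, 1960.
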